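# Stochastic Adaptive Gradient Descent Without Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the variant of AdaSGD that uses no step-size decay can converge when the gradient noise does not vanish. It can. On least absolute deviations its step-size is exactly a quantile tracker, and it solves corrupted random linear systems in $O(d\log(1/\varepsilon))$ iterations, with one equation per iteration and no tuning. In high dimension, its breakdown point against an adaptive adversary is exactly $0.1821\ldots$, while that of the variants with decay is zero. Other constants and a relaxed step extend the linear rate to every corruption level below $1/2$, and below $1$ for oblivious outliers.

## 1 Introduction

Our setting is the least absolute deviations problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[f_\xi(x)],\qquad f_\xi(x)=|\langle w,x\rangle-y|,\quad \xi=(w,y),\quad \|w\|=1. \tag{1}$$
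Clean samples satisfy $y=\langle w,x^\star\rangle$ for an unknown $x^\star$. A fraction $\beta$ of the labels is corrupted, possibly by arbitrarily large amounts. We write $\nabla f_\xi(x)=\operatorname{sgn}(\langle w,x\rangle-y)\,w$, with $\operatorname{sgn}(0)=1$. Only these subgradients are used, so $y$ needs no moments. They have norm one everywhere, including at $x^\star$, so stochastic gradient descent (SGD) can converge only if its step-sizes vanish.

### 1.1 Main contributions

Aujol, Bigot and Castera (2025) proposed AdaSGD, which sets the step-size by evaluating the previous sample again at the new iterate. Their variants V-II and V-III impose a polynomial decay, and V-I does not. Their convergence theorem requires square-summable step-sizes, which V-I never has under their smoothness assumptions. Are there noisy problems on which V-I generates the right decay by itself? We show that (1) is such a problem.

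- The logarithm of the step-size, up to a bounded correction, follows an exact quantile-tracking recursion. The constants of V-I determine its level $p^\star=0.1821\ldots$ (Proposition 2.1).
- For a stream of spherical rows in high dimension, V-I converges linearly whenever $\beta<p^\star$, even against an adversary who sees the iterates. It also tolerates $4\%$ of arbitrarily placed corruptions in a tall random system (Theorem 3.2).
- If $\beta>p^\star$, an adversary can make V-I converge to a wrong point almost surely. For V-II and V-III this happens for every $\beta>0$ (Theorem 3.3).
- With other constants and a relaxed step, the method converges linearly for every $\beta<1/2$, in every dimension (Corollary 3.5). Slower growth alone handles every $\beta<1$ for oblivious outliers (Theorem 3.6).

### 1.2 Stochastic Adaptive Descent on the Absolute Loss

Let $(\xi_k)$ be the samples, $\mathcal F_{k-1}$ the information available before $\xi_k$ is drawn, and $\mathbb E_{k-1}$, $\mathbb P_{k-1}$ the corresponding conditional expectation and probability. Fix $\rho\in[\frac1{4\sqrt2},1)$ and $\omega,\nu\in(0,1]$.

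> **Algorithm 1.** Take any $x_0\in\mathbb R^d$ and $\lambda_0>0$, and set $\theta_0=\rho$. For $k\ge0$, with the convention $1/0=+\infty$:
> $$g_k=\nabla f_{\xi_k}(x_k),\qquad x_{k+1}=x_k-\nu\lambda_kg_k,\qquad \hat L_k=\frac{\|\nabla f_{\xi_k}(x_k-\lambda_kg_k)-g_k\|}{\|\lambda_kg_k\|},$$
> $$\lambda_{k+1}=\min\Big(\frac{2\rho}{\hat L_k},\ \lambda_k\sqrt{1+\omega\theta_k}\Big),\qquad \theta_{k+1}=\frac{\lambda_{k+1}}{\lambda_k}.$$

**V-I is the choice $(\rho,\omega,\nu)=(\frac1{4\sqrt2},1,1)$.** Our only change is to apply the growth cap to $\lambda_1$ too, since it could otherwise be infinite. V-II multiplies the first term of the minimum by $c_{k+1}$, where $c_k=k^{-(1/2+\delta)}$ and $0<\delta<1/2$. V-III also replaces $\omega$ by $1-c_{k+1}$.

### 1.3 Making Robust Regression Tuning-free

Suppose for this discussion that the rows $w_k$ are uniform on the sphere and that each label is corrupted with probability $\beta<1/2$. For SGD with exponentially decreasing steps, Jeong, Needell and Rebrova (2024) prove that, with high probability,
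$$\|x_K-x^\star\|\lesssim \lambda_0\frac{\sqrt d\,\log K}{1-2\beta}\exp\Big(-c\,\frac{(1-2\beta)^2K}{d\log^2K}\Big). \tag{2}$$
The decay is tuned to $d$, $\beta$ and the horizon $K$, and $\lambda_0$ must be large enough relative to $\|x_0-x^\star\|$. They raise the question of adaptive step-sizes that do not depend on the horizon.

Let $R=\|x_0-x^\star\|+\lambda_0$. Our guarantees take the following form: for all $\zeta\in(0,1)$ and $\varepsilon\in(0,R/2]$, with probability at least $1-\zeta$,
$$\|x_k-x^\star\|\le\varepsilon\qquad\text{for all }\ k\ \ge\ C\Big(d\log\frac{R}{\varepsilon\zeta}+\log\frac R{\lambda_0}\Big). \tag{3}$$
The factor $\log^2K$ disappears and the bound holds over an infinite horizon. An initial step-size that is too small costs only an additive logarithm. V-I achieves (3) with no information about the problem. For larger corruption levels our constants use an upper bound on $\beta$ and nothing else. The improvement over (2) is for fixed $\beta$: we do not optimize the dependence of $C$ on $1-2\beta$.

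No step-size rule can improve the order of this exponent. Any move along $w_k$ multiplies $\|x_k-x^\star\|^2$ by at least $1-\langle w_k,v_k\rangle^2$, where $v_k$ is the direction of the error. For $d\ge4$, the logarithms of these factors are i.i.d. with mean at least $-1/(d-3)$.

### 1.4 Related work

**Adaptive gradient descent without descent.** The growth cap is due to Malitsky and Mishchenko (2020), who also use damped caps ($\omega<1$). Their stochastic versions measure curvature on a sample that did not produce the last displacement. Aujol et al. (2025) use the sample that did. This choice is what makes $\hat L_k$ compare the step-size with a residual in (1).

**Quantile methods for corrupted systems.** The closest algorithm is QuantileSGD (Haddock et al., 2022), which solves (1) with a quantile of the residuals as step-size. Its guarantees use the exact quantile, with which it tolerates a fraction $0.35$ of corruptions in a Gaussian stream. For the companion quantile Kaczmarz method, Cai et al. (2025) show that order $\log K/\log(1/\beta)$ residuals per iteration are necessary and sufficient over $K$ iterations. Battaglia et al. (2026) study that method on streams, and arXiv:2612.37943 obtains an infinite horizon with logarithmic subsamples. Algorithm 1 reads one residual per iteration and stores two scalars besides $x_k$. We know of no earlier linear rate for these problems that uses one equation per iteration and no problem constants.

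**Prescribed schedules.** Pesme and Flammarion (2020) obtain polynomial rates for (1) under oblivious outliers. Davis, Drusvyatskiy and Charisopoulos (2019) analyze geometric step decay on sharp stochastic problems. Like (2), their schedule depends on problem constants.

**Step-sizes driven by sign changes.** Reducing the step after a sign change goes back to Kesten (1958). Multiplicative versions appear in Riedmiller and Braun (1993) and Plakhov and Cruz (2009). The stochastic rules among these compare signs across different samples.

**Proof techniques.** Quantile tracking originates with Robbins and Monro (1951), and Yazidi and Hammer (2019) study a multiplicative form. Summing such a recursion to control the frequency of exceedances is the argument of Gibbs and Candès (2021). Potentials that combine error and step-size are familiar from stochastic line searches (Paquette and Scheinberg, 2020) and the one-fifth success rule (Akimoto, Auger and Glasmachers, 2018).

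### 1.5 Organisation of the paper

Section 2 identifies the quantile recursion and builds two Lyapunov sequences. Section 3 states the convergence and breakdown results. Appendix A treats the data models, and Appendix B contains the remaining proofs.

## 2 Analysis of the Step-size

Throughout, $e_k=x_k-x^\star$ is the error and $r_k=\langle w_k,x_k\rangle-y_k$ is the residual.

### 2.1 Previous Results

The Lyapunov sequence of Aujol et al. (2025) decreases in conditional expectation up to the term
$$4\lambda_k^2\,\mathbb E_{k-1}\|\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_{k-1}}(x_k)\|^2,$$
which they control through $\sum_k\lambda_k^2<\infty$. If the samples are $L$-smooth, induction gives $\lambda_k\ge1/(2\sqrt2L)$ for V-I and all $k\ge1$. A self-generated decay therefore requires unbounded curvature, as in (1).

For a stream of spherical rows, the expectation above is at least $2-2/\sqrt d$ at every point, so the noise is never small. We thus study the step-size directly.

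### 2.2 A hidden quantile tracker

We call step $k$ a *crossing*, and set $I_k=1$, if the residual of $\xi_k$ has different signs at $x_k$ and $x_k-\lambda_kg_k$. Otherwise $I_k=0$. Since $\|w_k\|=1$,
$$\mathbf 1\{|r_k|<\lambda_k\}\le I_k\le\mathbf 1\{|r_k|\le\lambda_k\},\qquad \hat L_k=2I_k/\lambda_k. \tag{4}$$
Let $\psi(\theta)=\sqrt{1+\omega\theta}$. Then $\theta_{k+1}=\rho$ after a crossing, and $\theta_{k+1}=\psi(\theta_k)$ otherwise. The iterates $\vartheta_j=\psi^j(\rho)$ increase to the fixed point $\varphi$ of $\psi$, which is the golden ratio when $\omega=1$. In particular $\theta_k\in[\rho,\varphi]$.

Define $p^\star\in(0,1)$ by
$$\sum_{j\ge1}(1-p^\star)^j\log\vartheta_j=\log(1/\rho). \tag{5}$$
The root exists and is unique, because the series decreases continuously from $+\infty$ to $0$. Since $\vartheta_1\le\vartheta_j\le\varphi$,
$$\frac{\log\vartheta_1}{\log(1/\rho)}\le\frac{p^\star}{1-p^\star}\le\frac{\log\varphi}{\log(1/\rho)}. \tag{6}$$

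The growth factor depends on the time since the last crossing. To compensate for this memory, set
$$u(\theta)=\sum_{j\ge1}(1-p^\star)^j\log\psi^j(\theta),\qquad \ell_k=\log\lambda_k+u(\theta_k).$$
We have $u(\rho)=-\log\rho$ and $u(\theta)=(1-p^\star)\big(\log\psi(\theta)+u(\psi(\theta))\big)$. Hence $\ell_{k+1}-\ell_k$ equals $-u(\theta_k)$ after a crossing, and $\frac{p^\star}{1-p^\star}u(\theta_k)$ otherwise.

Moreover, $a_k=u(\theta_k)/(1-p^\star)$ lies between $(\log\vartheta_1)/p^\star$ and $a=(\log\varphi)/p^\star$. By concavity of the logarithm, the ratio of these bounds satisfies
$$\frac{\log(1+\omega\rho)}{\log(1+\omega\varphi)}\ge\frac\rho\varphi\ge\frac1{10}.$$
This proves the following identity.

**Proposition 2.1.** *For every sequence of samples and every $k$,*
$$\ell_{k+1}=\ell_k+a_k\,(p^\star-I_k), \tag{7}$$
*where $a_k\in[a/10,a]$ is $\mathcal F_{k-1}$-measurable. Moreover $0\le\ell_k-\log\lambda_k\le a$.*

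By (4), this is the Robbins–Monro recursion for the $p^\star$-quantile of $|r_k|$, run on a logarithmic scale with gains that do not vanish.

**Remark 2.2.** For V-I, the values of $\log\vartheta_1,\ldots,\log\vartheta_4$ are $0.08139$, $0.36733$, $0.44679$ and $0.47065$ to five decimals. The later ones increase and stay below $0.4813$. The series in (5) therefore exceeds $1.739$ at $0.18$ and is below $1.723$ at $0.183$, while $\log(1/\rho)=1.7328\ldots$ Thus $0.18<p^\star<0.183$. More terms give $p^\star=0.1821\ldots$

### 2.3 Two Lyapunov sequences

Let $p_k=\mathbb E_{k-1}[I_k]$ and $D_k=\mathbb E_{k-1}\langle g_k,e_k\rangle$. Since $\lambda_k$ is known before $\xi_k$ is drawn,
$$\mathbb E_{k-1}\|e_{k+1}\|^2=\|e_k\|^2-2\nu\lambda_kD_k+\nu^2\lambda_k^2. \tag{8}$$
The error increases when the step-size is too large, but a crossing is then likely. We let the resulting drop in step-size pay for the increase.

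#### 2.3.1 A quadratic sequence

Set $\bar p=(\varphi^2-1)/(\varphi^2-\rho^2)$. Then
$$\mathbb E_{k-1}[\lambda_{k+1}^2]\le\lambda_k^2\big(p_k\rho^2+(1-p_k)\varphi^2\big)=\lambda_k^2+(\varphi^2-\rho^2)(\bar p-p_k)\lambda_k^2.$$
Adding a multiple of this inequality to (8) gives our first estimate.

**Proposition 2.3.** *For $\sigma>0$, the sequence $T_k=\|e_k\|^2+\frac{\nu^2\lambda_k^2}{\sigma(\varphi^2-\rho^2)}$ satisfies*
$$\mathbb E_{k-1}[T_{k+1}]\le T_k-2\nu\lambda_kD_k+\nu^2\lambda_k^2\Big(1+\frac{\bar p-p_k}{\sigma}\Big). \tag{9}$$

#### 2.3.2 A sequence for V-I

For V-I we have $\bar p\approx0.63$, far above $p^\star$, and we use a finer sequence. Let $n_k=\|e_k\|/\sqrt d$ be the typical size of a clean residual, and let $s_k=\lambda_k/n_k\in(0,+\infty]$. Define $h$ and $q$ on $[0,3]$ by linear interpolation of the following values.

| $s$ | 0 | 0.3 | 0.6 | 0.9 | 1.2 | 1.5 | 2 | 2.5 | 3 |
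|---|---|---|---|---|---|---|---|---|---|
| $h$ | 1.42 | 1.60 | 1.79 | 1.99 | 2.24 | 2.55 | 3.20 | 4.00 | 4.95 |
| $q$ | 1.045 | 0.808 | 0.632 | 0.484 | 0.372 | 0.293 | 0.221 | 0.194 | 0.186 |

Beyond $3$, let $h$ have slope $2.1$ and let $q$ be constant. Put $h_0(s)=0.75+1.9s$ and
$$T_k=\|e_k\|^2+\begin{cases}\lambda_kn_k\,h_0(s_k)&\text{if }\theta_k=\rho,\\ \lambda_kn_k\,h(s_k)&\text{otherwise,}\end{cases} \tag{10}$$
extended by continuity to $n_k=0$. The two branches exploit the slow growth of the step-size just after a crossing.

**Proposition 2.4.** *Consider V-I in dimension $d\ge d_0$, where $d_0$ is a universal constant. Suppose that, for some $b\ge0$,*
$$2D_k\ge1.01\,n_k,\qquad 1-q(s_k)\le p_k\le b+s_k. \tag{11}$$
*Then the sequence (10) satisfies $T_k\ge\|e_k\|^2+\lambda_k^2$, $T_0\le3R^2$, and*
$$\mathbb E_{k-1}[T_{k+1}]\le\Big(1-\frac{10^{-4}}d\,(p_k-b)_+\Big)T_k.$$

The proof is in Appendix B.1.

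## 3 Convergence Analysis

A decreasing Lyapunov sequence does not prevent the step-sizes from vanishing too early. Proposition 2.1 does, provided that frequent crossings imply progress.

**Assumption 1.** There are $\kappa\in(0,1]$, $b\in[0,p^\star)$ and $\mathcal F_{k-1}$-measurable variables $T_k\ge\|e_k\|^2+\nu^2\lambda_k^2$, with $T_0$ deterministic, such that for all $k$,
$$\mathbb E_{k-1}[T_{k+1}]\le\big(1-\kappa(p_k-b)_+\big)T_k.$$

**Theorem 3.1.** *Let Assumption 1 hold, and put $\Delta=p^\star-b$. For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, for all $k$,*
$$T_k\le\frac{2T_0}\zeta\exp\Big(-\frac{\kappa\Delta}{30}(k-k_0)\Big),\qquad k_0=\frac{20}\Delta\Big(1+\frac{2p^\star}\Delta\log\frac2\zeta+\frac1{2a}\log\frac{2T_0}{\zeta\nu^2\lambda_0^2}\Big).$$
*In particular, $x_k\to x^\star$ and $\lambda_k\to0$ linearly, almost surely.*

We apply this to three models. In each, $B_k\in\{0,1\}$ marks corruption, and $y_k=\langle w_k,x^\star\rangle$ when $B_k=0$. Rows are called *spherical* if they are uniform on the unit sphere.

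- **Case-1 (adversarial stream).** The row $w_k$ has a fixed law and $B_k$ is Bernoulli$(\beta)$. They are independent of each other and of $\mathcal F_{k-1}$. When $B_k=1$, an adversary chooses $y_k$ knowing $x^\star$, $w_k$ and the whole past. The labels need not be i.i.d.
- **Case-2 (finite system).** The samples are drawn uniformly, with replacement, from $N$ fixed equations. At most $\beta N$ of them are corrupted.
- **Case-3 (oblivious stream).** The samples are i.i.d., the rows are spherical, and $y_k=\langle w_k,x^\star\rangle+\eta_k$. Here $\eta_k$ is independent of $w_k$ and $\mathbb P(\eta_k=0)\ge\alpha>0$.

### 3.1 The breakdown point of AdaSGD

**Theorem 3.2.** *There are universal constants $d_0,C_0,c_0>0$ such that the following holds for V-I when $d\ge d_0$.*

1. *In Case-1 with spherical rows and $\beta<p^\star$, the bound (3) holds against every adversary, with $C$ depending only on $\beta$.*
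2. *In Case-2, let the $N\ge C_0d$ rows be independent and spherical. With probability at least $1-2e^{-c_0N}$ over the rows, (3) holds with a universal $C$ for every $x^\star$ and every corruption of at most $0.04N$ labels.*

The threshold in the first statement is sharp. The attack that shows this uses labels close to the current prediction, which create false crossings.

**Theorem 3.3.** *Consider Case-1, in any dimension and with any law of the rows. Let the adversary choose*
$$y_k=\langle w_k,x_k\rangle+\tfrac12\lambda_k\operatorname{sgn}\langle w_k,e_k\rangle.$$
*If $\beta>p^\star$, the iterates of Algorithm 1 converge almost surely to a point different from $x^\star$. For V-II and V-III the same conclusion holds for every $\beta>0$.*

Call *breakdown point* the supremum of the $\beta$ for which $x_k\to x^\star$ almost surely against every adversary. For spherical streams with $d\ge d_0$, the breakdown point of V-I is thus the root of (5). The variants with decay tolerate no positive $\beta$.

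### 3.2 General rows and higher corruption levels

The quadratic sequence gives results that need neither high dimension nor spherical rows. Let $S_k=\mathbb E_{k-1}[(1-B_k)|\langle w_k,e_k\rangle|]$.

**Theorem 3.4.** *Suppose that there are $\tau>0$, $\mu\in(0,1]$ and $b\ge0$ such that, for all $k$,*
$$\mathbb E_{k-1}[B_k]\le\beta,\qquad D_k\ge\tau S_k,\qquad \mathbb P_{k-1}(|r_k|\le\mu\|e_k\|)\le b\ \text{ if }e_k\ne0.$$
*If $b<p^\star$ and $\nu<2\tau(1-\beta-\bar p)$, then (3) holds with $\mu^{-2}$ in place of $d$. The constant $C$ depends only on $\rho,\omega,\nu,\beta,\tau,b$.*

**Corollary 3.5.** *Algorithm 1 converges linearly to $x^\star$, almost surely, in each of the following settings.*

1. *Case-1, where the law of the rows gives no mass to any hyperplane through the origin, with $(\rho,\omega,\nu)=(\frac1{4\sqrt2},\frac14,1)$ and $\beta$ below the corresponding $p^\star\approx0.063$.*
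2. *Case-1 with the same condition on the rows and any $\beta<1/2$, for suitable $(\rho,\omega,\nu)$ depending only on $\beta$.*
3. *Case-2 with $\beta<1/2$, for suitable $(\rho,\omega,\nu)$ depending on the system. Here we assume that $x^\star$ is the unique minimizer of $f$, that no other point satisfies at least half of the equations, and that every set of at least half of the rows spans $\mathbb R^d$.*

*In the first two settings, with spherical rows and $d\ge3$, the bound (3) holds with $C$ depending only on $\beta$.*

Oblivious outliers cannot create crossings without also contributing to the drift. Slowing the growth of the step-size is then enough.

**Theorem 3.6.** *In Case-3, let $d\ge6+2\log_2(1/\alpha)$ and $(\rho,\omega,\nu)=(\frac1{4\sqrt2},\frac{\alpha^2}{70},1)$. Then (3) holds with $R=\|e_0\|+\lambda_0/\alpha$ and $C=C_1\alpha^{-2}$, where $C_1$ is universal.*

No symmetry or moment of $\eta_k$ is required.

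## 4 Conclusion

On the absolute loss, the curvature estimate of AdaSGD makes the step-size follow a quantile of the residuals. This supplies the geometric decay that corrupted linear systems call for. It also explains the breakdown point: the method stalls once an adversary can produce crossings more often than the tracked level.

Our proof of Theorem 3.2 gives a very large $d_0$, and the breakdown point of the undamped V-I in small dimension remains open. Mini-batches and dense noise on the clean labels are also not covered.

## A Verifying the Conditions in the Three Cases

In all cases,
$$\langle g_k,e_k\rangle\ge(1-2B_k)\,|\langle w_k,e_k\rangle|. \tag{12}$$

We use the following standard facts about $z=\sqrt d\,\langle w,v\rangle$, for spherical $w$, a unit vector $v$ and $d\ge3$.

- Its density on $(-\sqrt d,\sqrt d)$ is $\gamma_d(t)=\gamma_d(0)(1-t^2/d)^{(d-3)/2}$, with $\gamma_d(0)\le0.4$.
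- Its moments satisfy $\mathbb Ez^2=1$, $\mathbb Ez^4\le3$ and $\mathbb E|z|\ge\sqrt{2/\pi}>0.797$.
- The function $F_d(s)=\mathbb P(|z|\le s)$ is concave on $[0,\infty)$ and at most $s$. It converges uniformly to its standard Gaussian counterpart $F$.

### A.1 Case-1 and Case-2: Proof of Theorem 3.2

At the nine nodes of Section 2.3.2, the values of $F$, rounded down, are
$$0,\ \ 0.2358,\ \ 0.4514,\ \ 0.6318,\ \ 0.7698,\ \ 0.8663,\ \ 0.9544,\ \ 0.9875,\ \ 0.9973.$$
Comparing with the table gives, at each node,
$$1-q(s)\le0.817F(s)-10^{-4},\qquad 1-q(s)\le F(s)-0.043. \tag{13}$$
Since $F$ is concave and increasing, (13) holds on all of $[0,+\infty]$. Enlarge $d_0$ so that $\|F_d-F\|_\infty\le10^{-4}$.

It suffices to verify (11) with some $b<p^\star$. Proposition 2.4 and Theorem 3.1 then give (3).

**Case-1.** By Remark 2.2, $\beta<0.183$. From (12),
$$2D_k\ge2(1-2\beta)(0.797)\,n_k\ge1.01\,n_k.$$
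From (4), $0.817F_d(s_k)\le p_k\le\beta+s_k$. Together with (13), this is (11) with $b=\beta$.

**Case-2.** Let $\chi(t)=|t|-2(|t|-2)_+$, which is $1$-Lipschitz and vanishes at $0$. Denote the rows by $w^{(1)},\ldots,w^{(N)}$ and write $z_i=\sqrt d\,\langle w^{(i)},v\rangle$. If $N\ge C_0d$, then with probability at least $1-2e^{-c_0N}$, for all unit $v$ and all $s\ge0$,
$$\Big|\frac1N\sum_i\mathbf 1\{|z_i|\le s\}-F_d(s)\Big|\le0.002,\qquad\Big|\frac1N\sum_i\chi(z_i)-\mathbb E\chi(z)\Big|\le0.002. \tag{14}$$

For the first bound, slabs have VC dimension $O(d)$, so the expected supremum is $O(\sqrt{d/N})$ (Vershynin, 2018, Theorem 8.3.23). The bounded differences inequality gives the probability.

For the second, symmetrization and contraction bound the expected supremum by $4\sqrt{d/N}$. This supremum is an $N^{-1/2}$-Lipschitz function of $(\sqrt d\,w^{(i)})_{i\le N}$. On a product of spheres of radius $\sqrt d$, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-ct^2}$, for a universal $c$ (Ledoux, 2001, Chapter 5).

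Fix rows that satisfy (14). By taking limits, the first bound also holds for open slabs. Hence (4) gives
$$F(s_k)-0.043\le p_k\le0.043+s_k.$$
Next, $(|t|-2)_+\le t^4/75$, so $\mathbb E\chi(z)\ge0.797-0.08$. We use (12) with $v$ the direction of $e_k$, and bound $|z_i|\le2+(|z_i|-2)_+$ on the corrupted rows:
$$D_k\ge n_k\Big(\frac1N\sum_i\chi(z_i)-4(0.04)\Big)\ge0.555\,n_k.$$
Thus (11) holds with $b=0.043$. ∎

### A.2 General rows

**Proof of Theorem 3.4.** By (4) and Markov's inequality, $1-p_k\le\beta+S_k/\lambda_k$. Take $\sigma=\nu/(2\tau)$ in (9). The terms containing $S_k$ cancel, leaving
$$\mathbb E_{k-1}[T_{k+1}]\le T_k-c\lambda_k^2,\qquad c=\nu^2\Big(\frac{1-\beta-\bar p}\sigma-1\Big)>0.$$
Since $\sigma<1-\bar p$, we have $\sigma(\varphi^2-\rho^2)<1$. Therefore $T_k\ge\|e_k\|^2+\nu^2\lambda_k^2$.

If $p_k>b$, then $\lambda_k>\mu\|e_k\|$ by (4), and so $T_k\le C'\mu^{-2}\lambda_k^2$. Here $C'$ depends only on the constants listed in the theorem. Assumption 1 holds with $\kappa=\min(1,c\mu^2/C')$, and Theorem 3.1 concludes. ∎

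**Proof of Corollary 3.5.** In Case-1, (12) allows $\tau=1-2\beta$. If the rows give no mass to hyperplanes through the origin, compactness of the sphere gives
$$\sup_{\|v\|=1}\mathbb P(|\langle w,v\rangle|\le\mu)\to0\qquad\text{as }\mu\to0.$$
Any $b\in(\beta,1)$ is therefore admissible for some $\mu$. For spherical rows and $d\ge3$ we can take $\mu=(b-\beta)/\sqrt d$.

*Setting 1.* We have $\bar p<0.23$, and $p^\star<0.07$ by (6). Hence $2\tau(1-\beta-\bar p)>2(0.86)(0.7)>1=\nu$.

*Setting 2.* Take $\rho=e^{-\omega/2}$ and let $\omega\to0$. Both $\log\vartheta_1$ and $\log\varphi$ are equivalent to $\omega/2$, so $p^\star\to1/2$ by (6). Also $\bar p\to1/2$. Fix $b\in(\beta,1/2)$, then $\omega$ with $p^\star>b$ and $\bar p<1-\beta$, and finally $\nu$ small enough.

*Setting 3.* A polyhedral convex function with a unique minimizer grows at least linearly away from it. So for some $\tau>0$,
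$$D_k\ge f(x_k)-f(x^\star)\ge\tau\|e_k\|\ge\tau S_k.$$
Now fix a set $J$ of at least $N/2$ equations. Its largest absolute residual at $x$ is at least $c_J\|x-x^\star\|$, for some $c_J>0$. If $x^\star$ satisfies $J$, this follows because the rows of $J$ span $\mathbb R^d$. Otherwise that residual is continuous, never zero, and grows linearly at infinity.

Any $\mu<\min(1,\min_Jc_J)$ is thus admissible, with $b=(\lceil N/2\rceil-1)/N<1/2$. Choose the constants as in Setting 2. ∎

### A.3 Case-3: Proof of Theorem 3.6

We drop the index $k$ and first suppose $e\ne0$. The residual is $n(z-t)$, where $t=\eta/n$ is conditionally independent of $z$. By symmetry of $z$, we have $D=n\,\mathbb E[m(t)]$, where
$$m(t)=\mathbb E_z\big[|z|\mathbf 1\{|z|>|t|\}\big]=\frac{2d}{d-1}\Big(1-\frac{t^2}d\Big)_+\gamma_d(t).$$
In particular $D\ge\frac34\alpha n$.

**Crossings imply drift.** If $t^2\le d/2$, then $\gamma_d(t)\le m(t)$. Otherwise $\gamma_d(t)\le0.4\cdot2^{-(d-3)/2}\le\frac34\alpha$. Hence $\mathbb E\gamma_d(t)\le2D/n$.

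For $d\ge6$ we have $|\gamma_d'(t)|\le0.4|t|e^{-t^2/12}\le1$. It follows that $p\le2s\,\mathbb E\gamma_d(t)+s^2\le4sD/n+s^2$, and therefore
$$\lambda D+\lambda^2\ge\frac p{4d}\|e\|^2. \tag{15}$$
This is trivially true when $e=0$ as well.

**Large steps are paid for.** Chebyshev's inequality gives $F_d(2)\ge3/4$, so by concavity $F_d(s)\ge3s/8$ on $[0,2]$. Also
$$\bar p=\frac{\omega\varphi}{\varphi^2-\rho^2}\le\frac\omega{1-\rho^2}\le\frac{\alpha^2}{64}.$$
If $s\le\alpha/4$, then $D\ge3\lambda$. If $s>\alpha/4$, including $s=+\infty$, then $p\ge\alpha F_d(\alpha/4)\ge6\bar p$. In both cases,
$$3\lambda^2\le\lambda D+\frac{p\lambda^2}{2\bar p}.$$

Take $\sigma=\bar p$ in (9), so that $T=\|e\|^2+\lambda^2/(\varphi^2-1)$. The expected decrease of $T$ is at least
$$2\lambda D-2\lambda^2+\frac{p\lambda^2}{\bar p}\ \ge\ \lambda D+\lambda^2+\frac{p\lambda^2}{2\bar p}\ \ge\ \frac p{4d}\,T.$$
The last step uses (15) and $\varphi^2-\rho^2\ge1/2$.

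Since $\varphi^2-1\le1$, Assumption 1 holds with $b=0$ and $\kappa=1/(4d)$. Finally, (6) gives $p^\star\ge c\alpha^2$ for a universal $c>0$, while $a\ge u(\rho)>1$ and $T_0\le70R^2$. Theorem 3.1 concludes. ∎

## B Remaining Proofs

### B.1 The Lyapunov sequence of V-I

**Lemma B.1.** *Take the constants of V-I and let $\epsilon_0=7\cdot10^{-4}$. If $s\ge0$, $p\in[0,1]$ and $1-p\le q(s)$, then*
$$s-1.01+p\,\rho h_0(\rho s)+(1-p)\,\varphi h(\varphi s)\le h(s)-\epsilon_0(1+s), \tag{16}$$
$$s-1.01+p\,\rho h_0(\rho s)+(1-p)\,\vartheta_1h(\vartheta_1s)\le h_0(s)-\epsilon_0(1+s). \tag{17}$$

*Proof.* The slopes of $h$ increase from $0.6$ to $2.1$, so $h$ is increasing and convex. Set
$$J(s)=0.14+0.06s\ \ge\ \rho h_0(\rho s),\qquad G(s)=1.62\,h(1.62s)-J(s)\ \ge\ 0.$$
Since $\varphi<1.62$, inequality (16) follows from
$$\Gamma(s):=h(s)+1.01-s-J(s)-q(s)G(s)\ \ge\ \epsilon_0(1+s). \tag{18}$$

In the next table, $\bar G$ is $G$ rounded up, and $M$ is $h+1.01-s-J-q\bar G$ rounded down. The row $E$ is $\frac14|\Delta q|\,\Delta\bar G$ rounded up, where the differences are taken between a node and the next one.

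| $s$ | 0 | 0.3 | 0.6 | 0.9 | 1.2 | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|---|---|---|
| $h(1.62s)$ | 1.42 | 1.7178 | 2.05 | 2.5066 | 3.1272 | 3.888 | 5.454 | 7.155 | 8.856 |
| $\bar G$ | 2.161 | 2.625 | 3.145 | 3.867 | 4.855 | 6.069 | 8.576 | 11.302 | 14.027 |
| $M$ | 0.031 | 0.031 | 0.036 | 0.034 | 0.031 | 0.051 | 0.054 | 0.027 | 0.030 |
| $E$ | 0.028 | 0.023 | 0.027 | 0.028 | 0.024 | 0.046 | 0.019 | 0.006 | – |

Between two nodes, the convex function $G$ lies below the linear interpolation of $\bar G$. The product of that interpolation with the affine function $q$ exceeds its own chord by at most $E$. The other terms of $\Gamma$ are affine. So $\Gamma$ is at least the smaller of the two adjacent values of $M$, minus $E$. This gives $\Gamma\ge0.003$ on $[0,3]$.

On $[3,\infty)$, $\Gamma$ is affine with slope
$$1.04-0.186\,(1.62^2\cdot2.1-0.06)>0.026.$$
This proves (18).

For (17), note that $\vartheta_1<0.67\cdot1.62$, so $\vartheta_1h(\vartheta_1s)\le0.67(J+G)$. Using $\Gamma\ge0$ and $h(s)\le1.42+2.1s$, the left-hand side of (17) is at most
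$$s-1.01+J+0.67\,qG\ \le\ 0.33\,(s-1.01+J)+0.67\,h(s)\ \le\ 0.67+1.76s.$$
This is below the right-hand side of (17). ∎

**Proof of Proposition 2.4.** Both $h$ and $h_0$ lie between $s$ and $2.1(1+s)$. Hence
$$\|e_k\|^2+\lambda_k^2\le T_k\le d\,n_k^2+2.1\,\lambda_k(n_k+\lambda_k), \tag{19}$$
which gives the first two claims.

By (8) and (11), $\|e_k\|^2$ increases in conditional expectation by at most $\lambda_kn_k(s_k-1.01)$. Let $\tilde T_{k+1}$ be $T_{k+1}$ with $n_{k+1}$ replaced by $n_k$ in the second term of (10), including inside $s_{k+1}$. Without a crossing, the growth factor is $\vartheta_1$ if $\theta_k=\rho$, and at most $\varphi$ otherwise. As $\theta\mapsto\theta h(\theta s)$ is increasing, (17) and (16) respectively give
$$\mathbb E_{k-1}[\tilde T_{k+1}]\le T_k-\epsilon_0\lambda_k(n_k+\lambda_k).$$
When $n_k=0$, this follows by dividing (16) and (17) by $s$ and letting $s\to\infty$.

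The affine pieces of $h$ and $h_0$ have intercepts in $[-1.35,1.42]$. The second term of (10) is therefore $1.42\lambda$-Lipschitz in $n$. Since $|n_{k+1}-n_k|\le\lambda_k/\sqrt d$ and $\lambda_{k+1}\le1.62\lambda_k$,
$$T_{k+1}\le\tilde T_{k+1}+2.31\,\lambda_k^2/\sqrt d.$$
Choose $d_0$ with $2.31/\sqrt{d_0}\le\epsilon_0/2$. The expected decrease of $T_k$ is then at least $\frac{\epsilon_0}2\lambda_k(n_k+\lambda_k)$.

Finally, (11) and (19) give
$$(p_k-b)_+T_k\le\min(s_k,1)\,T_k\le2d\,\lambda_k(n_k+\lambda_k).$$
Since $\epsilon_0/4\ge10^{-4}$, the result follows. ∎

### B.2 Proof of Theorem 3.1

We use Ville's inequality: a nonnegative supermartingale started at $Z_0$ ever exceeds $Z_0/\zeta$ with probability at most $\zeta$.

Let $Q_k=\sum_{j<k}(p_j-b)_+$. By Assumption 1, $T_ke^{\kappa Q_k}$ is a supermartingale. So with probability at least $1-\zeta/2$,
$$T_k\le\frac{2T_0}\zeta e^{-\kappa Q_k}\qquad\text{for all }k. \tag{20}$$

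It remains to bound $Q_k$ from below. Put $v_j=a_j/a\in[1/10,1]$ and $t=\Delta/(2p^\star)\le1/2$. Then
$$\mathbb E_{j-1}[e^{tv_jI_j}]\le\exp\big(p_j(e^{tv_j}-1)\big)\le\exp\big(t(1+t)v_jp_j\big).$$
By Ville's inequality again, with probability at least $1-\zeta/2$, for all $k$,
$$\sum_{j<k}v_jI_j\le(1+t)\sum_{j<k}v_jp_j+\frac1t\log\frac2\zeta\le\Big(b+\frac\Delta2\Big)\sum_{j<k}v_j+\frac32Q_k+\frac1t\log\frac2\zeta.$$

Suppose both events hold. Summing (7) yields
$$\frac{\ell_k-\ell_0}a\ge\frac{\Delta k}{20}-\frac32Q_k-\frac{2p^\star}\Delta\log\frac2\zeta.$$
On the other hand, (20) gives $\nu^2\lambda_k^2\le2T_0/\zeta$. By Proposition 2.1,
$$\frac{\ell_k-\ell_0}a\le1+\frac1{2a}\log\frac{2T_0}{\zeta\nu^2\lambda_0^2}.$$
These two bounds give $Q_k\ge\Delta(k-k_0)/30$, which we insert in (20).

Letting $\zeta\to0$ shows that $\limsup_k k^{-1}\log T_k\le-\kappa\Delta/30$ almost surely. ∎

### B.3 Proof of Theorem 3.3

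On a corrupted step, $|r_k|=\lambda_k/2$ and $\langle g_k,e_k\rangle\le0$. So for all the variants,
$$B_k=1\ \Longrightarrow\ I_k=1,\qquad\lambda_{k+1}\le\rho\lambda_k,\qquad\|e_{k+1}\|^2\ge\|e_k\|^2+\nu^2\lambda_k^2. \tag{21}$$

**The step-sizes are summable.** We claim that there are deterministic constants $t\in(0,1]$, $c\in(0,1)$, $C'$ and $k_1$ such that
$$\mathbb E_{k-1}[\lambda_{k+j}^t]\le C'(1-c)^j\lambda_k^t\qquad\text{for all }k\ge k_1,\ j\ge0. \tag{22}$$

For Algorithm 1 we have $p_k\ge\beta>p^\star$. By (7) and Hoeffding's lemma,
$$\mathbb E_{k-1}\big[e^{t(\ell_{k+1}-\ell_k)}\big]\le\exp\Big(-\frac{ta(\beta-p^\star)}{10}+\frac{t^2a^2}8\Big),$$
which is less than one for small $t$. Since $0\le\ell_k-\log\lambda_k\le a$, the claim follows.

For V-II and V-III, the growth factor never exceeds the golden ratio $\varphi$. A corrupted step multiplies the step-size by $\rho c_{k+1}$. Thus
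$$\mathbb E_{k-1}[\lambda_{k+1}^t]\le\big((1-\beta)\varphi^t+\beta c_{k+1}^t\big)\lambda_k^t.$$
Choose $t$ with $(1-\beta)\varphi^t<1$. Since $c_k\to0$, (22) holds for $k_1$ large enough.

Since $t\le1$, we have $(\sum_j\lambda_j)^t\le\sum_j\lambda_j^t$. By (22), the step-sizes are almost surely summable, so $x_k$ has a limit $x_\infty$. By Markov's inequality there is also a deterministic $A$ such that
$$\mathbb P_{k-1}\Big(\sum_{j\ge k}\lambda_j\le A\lambda_k\Big)\ge\frac12\qquad\text{for all }k\ge k_1. \tag{23}$$

**The limit is not $x^\star$.** Fix an integer $m\ge1$ with $A\rho^m<1$, and let $k\ge k_1$. With conditional probability $\beta^m$, the steps $k,\ldots,k+m-1$ are all corrupted. By (21), we then have
$$\|e_{k+m}\|\ge\nu\lambda_k,\qquad\lambda_{k+m}\le\rho^m\lambda_k.$$
By (23) at time $k+m$, with conditional probability at least $1/2$ the rest of the trajectory has length at most $\nu A\rho^m\lambda_k<\|e_{k+m}\|$.

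Therefore $\mathbb P_{k-1}(x_\infty\ne x^\star)\ge\beta^m/2$ for all $k\ge k_1$. By Lévy's zero–one law, these conditional probabilities converge almost surely to $\mathbf 1\{x_\infty\ne x^\star\}$. That indicator must then equal one. ∎
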